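# Quadratic Regularization Is Optimal at Every Memory Budget in High-Dimensional Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual linear regression when the learner may run any algorithm but may carry only $S$ bits from one task to the next. For a fixed number of tasks, we prove that quadratic regularization is optimal for every $S$. Each such learner is matched, up to an arbitrarily small loss and $O(d\log d)$ extra bits, by generalized ridge regression whose penalty matrices ignore the labels. The theorem allows arbitrary feature distributions, independent across tasks, and jointly Gaussian sequences of teachers. It reduces the search for the best continual learner to a matrix quantization problem. For isotropic Gaussian features and $S=\delta d^2$, we solve this problem up to constant factors. The largest possible gain over tuned L2 regularization has order $\min(\delta,1)$, and the smallest possible gap to joint training has order $4^{-\delta/\varrho}$, with an explicit $\varrho$. For two tasks with many samples each, we obtain the exact curve.

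## 1 Introduction

A continual learner meets its tasks one at a time and cannot return to old data. Whatever it fails to keep may be lost, a problem known as catastrophic forgetting (McCloskey and Cohen, 1989). A standard remedy is a quadratic penalty around the previous iterate, whose matrix may be isotropic, diagonal (Kirkpatrick et al., 2017) or Kronecker-factored (Ritter et al., 2018).

These penalties are now well understood in linear regression. Karpel et al. (2026) find the best fixed isotropic strength in high dimension. Karpel and Soudry (2026) show that tuned early stopping matches it, and determine when an isotropic penalty is best among diagonal ones. At the other extreme, a full matrix reproduces joint training (Evron et al., 2023; Zhao et al., 2024), but is usually too large to store. Li et al. (2025) study the cost of smaller matrices for two tasks.

These works analyze particular schemes. They leave open whether a quadratic penalty is the right use of memory at all. The same bits could hold a replay buffer, synthetic examples, an ensemble, or a non-Gaussian approximation of the posterior. We compare quadratic regularization with all such methods at once. The results are as follows.

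- Quadratic regularization is optimal among all learners, at every memory budget. The optimal loss is given by a formula that involves no labels (Theorem 1).
- For Gaussian features with known covariances, $S$ bits improve on data-independent penalties by at most $O(S/d^2)$. These penalties are diagonal when the covariances are (Theorem 2).
- For isotropic Gaussian features, we give matching bounds on the distance from the optimal loss to both L2 regularization and joint training. They determine the memory needed to approach joint training, including its leading constant (Theorem 3).

## 2 Setting: continual learning with bounded memory

**Learning scheme.** Tasks $(X_1,y_1),\dots,(X_T,y_T)$ arrive in order, with $X_t\in\mathbb R^{n\times d}$ and $y_t\in\mathbb R^n$. We restrict only what passes between tasks.

**Definition 1 ($S$-bit learner).** Starting from a constant $m_0$, the learner computes states $m_t=F_t(m_{t-1},X_t,y_t)$ for $t<T$, each taking at most $2^S$ values. It outputs $\hat w=F_T(m_{T-1},X_T,y_T)$. The maps $F_t$ are arbitrary measurable functions. They may depend on the data distribution and on a random seed.

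We compare these learners with generalized ridge regression. Its matrices are read from an *$S$-bit summary* $u_t$, which takes at most $2^S$ values and depends only on the features.

> **Algorithm 1: Generalized L2 regularization with a feature summary**
>
> **Input:** maps $U_t$, and matrices $M_t(u)\succ0$
>
> Initialize $w_0=0$ and a constant $u_0$. For $t=1,\dots,T$:
>
> $\quad w_t\gets\arg\min_w\ \frac1{2n}\|X_tw-y_t\|^2+\frac12\|w-w_{t-1}\|^2_{M_t(u_{t-1})}$
>
> $\quad u_t\gets U_t(u_{t-1},X_t)$
>
> **Output:** $w_T$

The labels affect later tasks only through the single vector $w_t$, and they do so linearly.

## 3 Setup: high-dimensional data

**Data model.** The labels are $y_t=X_tw_t^\star+z_t$, with $z_t\sim\mathcal N(0,v_zI)$ and $v_z>0$. The teachers are
$$w_t^\star=L_tw^\star,\qquad w^\star\sim\mathcal N(0,I_p/p),$$
for known matrices $L_t\in\mathbb R^{d\times p}$.

A *single teacher* corresponds to $p=d$ and $L_t=I$. Every centered, jointly Gaussian teacher sequence has this form with $p\le Td$. This includes Gaussian versions of the i.i.d. and sinusoidal teachers of Karpel and Soudry (2026). When the teachers vary, Algorithm 1 is run on the features $X_tL_t$ and outputs $\bar Lw_T$, where $\bar L=\frac1T\sum_tL_t$.

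**Assumption 1.** The variables $w^\star,X_1,\dots,X_T,z_1,\dots,z_T$ are independent. For some $s\ge1$ and all $t$,
$$\|L_t\|\le s,\qquad \mathbb E\|X_t\|^4\le s\,(pv_z)^2 .$$

The law of each $X_t$ is otherwise arbitrary. Its rows may be dependent, non-Gaussian or anisotropic, and each task may draw its own unknown covariance. The moment bound is the usual scaling when $n$, $d$ and $p$ are proportional.

**Evaluation metrics.** We use the generalization loss of Karpel and Soudry (2026), $G_T=\frac1T\sum_t\|\hat w-w_t^\star\|^2$. Its mean is
$$\mathbb EG_T=G_0+\mathbb E\|\hat w-\bar Lw^\star\|^2,$$
where $G_0$ does not depend on the learner and vanishes for a single teacher.

**Definition 2 (Optimal losses).** $\mathrm{OPT}(S)$ is the infimum of $\mathbb EG_T$ over all $S$-bit learners. $\mathrm{REG}(S)$ is its infimum over Algorithm 1 with an $S$-bit summary.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and set $K_t=L_t^\top X_t^\top X_tL_t/(pv_z)$.

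## 4 Quadratic regularization is optimal among all learners

Given a summary, define
$$C_0=I,\qquad \Psi_t=(C_{t-1}^{-1}+K_t)^{-1},\qquad C_t=\mathbb E[\Psi_t\mid u_t].\tag{1}$$
This is the Bayesian covariance update, followed by an average over whatever the summary has discarded.

**Theorem 1 (Optimality of quadratic regularization).** *Suppose Assumption 1 holds.*

*(i) For each summary, the best matrices are $M_t=\frac{pv_z}{n}C_{t-1}^{-1}$, and*
$$\mathrm{REG}(S)=G_0+\inf_{S\text{-bit summaries}}\ \frac1p\,\mathbb E\operatorname{Tr}\big(\bar L\,\Psi_T\bar L^\top\big).\tag{2}$$

*(ii) There is a constant $c$, depending only on $T$ and $s$, with the following property. For every $S\ge0$ and every integer $k\ge1$, with $S_k=2kp\log_2(2kp)$,*
$$\mathrm{REG}(S+S_k)\le\mathrm{OPT}(S)+\frac c{\sqrt k},\qquad \mathrm{OPT}(S+S_k)\le\mathrm{REG}(S)+\frac ck .$$

The proof appears in Appendix A. The first inequality in (ii) is the main result. The second only accounts for storing the iterate. If $S/(p\log p)\to\infty$, we may let $k\to\infty$ with $S_k=o(S)$. Every learner is then matched, up to a vanishing loss, by Algorithm 1 using $(1+o(1))S$ bits in total.

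The loss of Algorithm 1 depends on the teachers and noise only through their second moments. Theorem 1 is therefore also a minimax statement over all centered teacher and noise distributions with the given covariances.

There are two obstacles to the proof. The posterior given a compressed state is not Gaussian, and a nonlinear learner might exploit this. The state may also depend on the labels in any way.

We handle both by adding a few posterior samples to the state. After this, revealing the teacher barely changes the conditional mean of $\Psi_t$. An exact identity then shows that the error of ridge regression is nearly orthogonal to everything the learner can output. The resulting bound depends only on the joint law of features and states, and we reproduce that law by running the learner on simulated labels.

## 5 Isotropic and diagonal regularization: when are they enough?

Formula (2) turns memory lower bounds into questions about compressing a random matrix. We first apply it to small budgets. Note that $\mathrm{REG}(0)$ is the loss of the best data-independent matrices.

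**Theorem 2 (Small budgets).** *In addition to Assumption 1, let the rows of $X_t$ be i.i.d. $\mathcal N(0,\Sigma_t)$, with deterministic covariances satisfying $\|\Sigma_t\|\le sv_z$. Then, for $c=c(T,s)$,*
$$\mathrm{REG}(0)-\mathrm{REG}(S)\le c\,S/p^2 .$$
*For a single teacher, the matrices attaining $\mathrm{REG}(0)$ are diagonal if all $\Sigma_t$ are diagonal, and isotropic if all $\Sigma_t$ are isotropic.*

By Theorem 1, no learner with $o(p^2)$ bits asymptotically beats these matrices.

Now take a single teacher and i.i.d. $\mathcal N(0,v_x)$ features, with $n/d\to\alpha\in(0,\infty)$. Then $G^{\rm ridge}:=\mathrm{REG}(0)$ is the loss of L2 regularization with the best schedule of strengths. By the Marchenko–Pastur law, these strengths converge to $v_z/(\alpha q_{t-1})$ and the loss converges to $q_T$, where
$$q_0=1,\qquad \frac1{q_t}=\frac1{q_{t-1}}+\frac{\alpha v_x}{v_z+v_xq_t}.$$
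Let $G^{\rm joint}$ be the loss of the posterior mean given all the data, which is jointly trained ridge regression.

**Theorem 3 (Memory–loss tradeoff).** *In this model, fix $T\ge2$ and put*
$$\beta=\min\{1,(T-1)\alpha\},\qquad \varrho=\beta-\beta^2/2 .$$
*Let $d\to\infty$ with $S/d^2\to\delta\in[0,\infty)$ and $S/(d\ln d)\to\infty$. There are $c_1,c_2>0$, depending only on $T$, $\alpha$ and $v_x/v_z$, such that:*

*(a)* $\ c_1\min(\delta,1)-o(1)\le G^{\rm ridge}-\mathrm{OPT}(S)\le c_2\min(\delta,1)+o(1)$.

*(b)* $\ c_1\,4^{-\delta/\varrho}-o(1)\le\mathrm{OPT}(S)-G^{\rm joint}\le c_2\,4^{-\delta/\varrho}+o(1)$.

*(c) If $T=2$, and we then let $\alpha\to\infty$ with $\alpha v_x/v_z$ fixed,*
$$\frac{\mathrm{OPT}(S)-G^{\rm joint}}{G^{\rm ridge}-G^{\rm joint}}=16^{-\delta}+O(\alpha^{-1/2})+o(1).$$

Theorems 2 and 3 are proved in Appendix B.

By (a), isotropic regularization is asymptotically optimal in this model if and only if $S=o(d^2)$. In particular, it cannot be improved by diagonal matrices, sketches of rank $d^{0.99}$, or replay of $d^{0.99}$ examples, stored at logarithmic precision.

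By (b), coming within $\epsilon$ of joint training requires
$$\Big(\frac\varrho2\log_2\frac1\epsilon+O(1)\Big)d^2\ \text{ bits},$$
and this many suffice. Here $\varrho d^2$ is asymptotically the number of degrees of freedom in the Gram matrix of the first $T-1$ tasks.

## 6 Related work and discussion

**Summary.** In this model, designing a continual learner amounts to choosing what to remember about the features. Once that choice is made, a quadratic penalty makes optimal use of the labels.

**Regularization matrices.** The closest works are Karpel and Soudry (2026) and Li et al. (2025). Both compare penalties with other penalties, whereas Theorem 1 compares them with every learner of similar memory. Karpel and Soudry also show that a diagonal penalty tailored to the support of a sparse teacher can be far better than an isotropic one. In our model, such prior knowledge is encoded in $L_t$.

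Recursion (1) is a form of assumed density filtering (Opper, 1998). Its scalar limit corresponds to the Gaussian case of the mini-batch analysis of Manoel et al. (2017). The new point is its optimality among all bounded-memory algorithms.

**Memory lower bounds.** Chen et al. (2022) prove memory lower bounds for continual PAC learning, and Dagan et al. (2019) prove quadratic bounds for streaming linear prediction. For nearly noiseless isotropic Gaussian regression and small $\epsilon$, Sharan et al. (2019) show that learners with $d^2/4$ bits need $\Omega(d\log\log(1/\epsilon))$ samples to reach accuracy $\epsilon$. OpenAI (2026) obtains $\Omega(d\log(1/\epsilon))$ for noiseless data and $O(d^2)$ bits.

These results give orders of growth for specific problems. Ours concerns noisy data and a fixed number of tasks. In that regime it characterizes the optimal loss for general feature distributions and every budget.

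**Techniques.** Lemma 3 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The conditional means in Appendix A.2 play the role of Stein kernels (see Ledoux et al., 2015). Lemma 5 is the Shannon lower bound of rate–distortion theory, applied to a Wishart matrix.

**Limitations and future directions.** Our constant in Theorem 1 grows exponentially with $T$ and diverges as $v_z\to0$. The summary constructed in the proof need not be efficiently computable. Independence excludes an unknown covariance shared between tasks. Relaxing these restrictions, finding the exact curve in Theorem 3 for general $T$ and $\alpha$, and treating classification are left for future work.

## A Proofs for Section 4: optimality of quadratic regularization

### A.1 Auxiliary lemmas and definitions

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants depending only on $T$ and $s$. For a random vector or matrix $Y$, put $\|Y\|_{\rm av}^2=\frac1p\mathbb E\|Y\|_F^2$. *Auxiliary randomness* means randomness independent of the teachers, features and noise.

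Rescale the model by setting
$$\theta=\sqrt p\,w^\star,\qquad A_t=\frac{X_tL_t}{\sqrt{pv_z}},\qquad \zeta_t=\frac{z_t}{\sqrt{v_z}},\qquad b_t=\frac{y_t}{\sqrt{v_z}}=A_t\theta+\zeta_t .$$
Then $\theta$ and $\zeta_t$ are standard Gaussian, and $K_t=A_t^\top A_t$. Define also
$$\xi_t=A_t^\top\zeta_t,\qquad J_t=I+\sum_{i\le t}K_i,\qquad \mu_t=J_t^{-1}\sum_{i\le t}A_i^\top b_i,\qquad H=\bar L^\top\bar L .$$
Given the first $t$ tasks and any auxiliary randomness, $\theta\sim\mathcal N(\mu_t,J_t^{-1})$. An output $\hat w=\phi/\sqrt p$ has mean loss $G_0+\|\bar L\theta-\phi\|_{\rm av}^2$.

Write $M_t=\frac{pv_z}nC_{t-1}^{-1}$, where for now $C_{t-1}\succ0$ is arbitrary. Put
$$\Psi_t=(C_{t-1}^{-1}+K_t)^{-1},\qquad R_t=I-\Psi_tK_t=\Psi_tC_{t-1}^{-1}.$$
We abbreviate $R_{T:t}=R_T\cdots R_t$ and $\Lambda_t=R_t\cdots R_1$, with empty products equal to $I$. The iterate $\theta_t=\sqrt p\,w_t$ and its error $e_t=\theta-\theta_t$ satisfy
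$$\theta_t=\theta_{t-1}+\Psi_tA_t^\top(b_t-A_t\theta_{t-1}),\qquad e_t=R_te_{t-1}-\Psi_t\xi_t.\tag{3}$$
If $C_{t-1}\preceq I$, then $\Psi_tK_t\Psi_t\preceq\Psi_t\preceq I$, and hence
$$\|R_t\|\le\rho_t:=1+\|K_t\|^{1/2},\qquad \mathbb E\rho_t^4\lesssim1.\tag{4}$$
The bound $\rho_t$ depends only on $X_t$. It is thus independent of $\theta$ and of all earlier tasks.

**Lemma 1 (Matrices that ignore the labels).** *Suppose the matrices $C_t$ depend only on the features and auxiliary randomness. Let $\Omega_t$ be the conditional mean of $e_te_t^\top$ given these. Then $\Omega_0=I$ and*
$$\Omega_t-\Psi_t=R_t(\Omega_{t-1}-C_{t-1})R_t^\top.\tag{5}$$
*Among matrices read from a given summary, the choice (1) minimizes $\mathbb E\Omega_T$ in the semidefinite order. It gives $\mathbb E[\Omega_t\mid u_t]=C_t$ and $\mathbb E\Omega_T=\mathbb E\Psi_T$.*

*Proof.* By (3), $\Omega_t=R_t\Omega_{t-1}R_t^\top+\Psi_tK_t\Psi_t$. Since $R_tC_{t-1}R_t^\top+\Psi_tK_t\Psi_t=\Psi_t$, we obtain (5).

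Mark the matrices of (1) with a star, and assume inductively that $\mathbb E[\Omega_{t-1}\mid u_{t-1}]\succeq C^*_{t-1}$. Since $X_t$ is independent of the past,
$$\begin{aligned}\mathbb E[\Omega_t\mid u_{t-1},X_t]&\succeq R_tC^*_{t-1}R_t^\top+\Psi_tK_t\Psi_t\\&=\Psi_t^*+(\Psi_t-\Psi_t^*)(K_t+K_tC^*_{t-1}K_t)(\Psi_t-\Psi_t^*)\succeq\Psi_t^*.\end{aligned}$$
The equality follows by expanding, using $\Psi_t^*(K_t+K_tC_{t-1}^*K_t)=C^*_{t-1}K_t$. Conditioning on $u_t$ completes the induction. For the choice (1), every step is an equality. ∎

Fix $k$ and put $N=kp$. Partition $[-N,N)^p$ into cubes of side $1/N$. Let $[x]$ be the center of the cube containing $x$, and let $[x]=0$ outside the box. This map takes at most $(2N)^{2p}$ values, so $k$ rounded vectors occupy at most $S_k$ bits.

**Lemma 2 (Rounding).** *Suppose each $C_t\preceq I$ is determined by the first $t$ tasks, including their labels, and auxiliary randomness. Round the iterate after every update (3), and call the result $\hat\theta_t$. Then $\mathbb E\|\hat\theta_t\|^4\lesssim p^2$, and*
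$$\theta-\hat\theta_T=\Lambda_T\theta-\sum_{t=1}^TR_{T:t}C_{t-1}\xi_t+r,\qquad\|r\|_{\rm av}\lesssim1/k.\tag{6}$$
*Without rounding, the same conclusions hold with $r=0$.*

*Proof.* Let $x_t$ be the iterate just before rounding, so that
$$\theta-x_t=R_t(\theta-\hat\theta_{t-1})-\Psi_t\xi_t .$$
Given the past and $X_t$, the last term is Gaussian with covariance $\Psi_tK_t\Psi_t\preceq I$. Also $\|[x]\|\le\|x\|+1$. Induction using (4) therefore bounds the fourth moments of $x_t$ and $\hat\theta_t$ by $O(p^2)$.

Since $\|x-[x]\|^2\le(p+\|x\|^4)/N^2$, the error $r_t=x_t-[x_t]$ satisfies $\|r_t\|_{\rm av}\lesssim1/k$. Unrolling the recursion gives (6) with $r=\sum_tR_{T:t+1}r_t$, and (4) bounds this sum. ∎

**Lemma 3 (Pinning).** *Let $F$ be a random variable determined by the first $t$ tasks and auxiliary randomness. Let $m$ and $0\preceq\Psi\preceq I$ be functions of $F$. Using fresh auxiliary randomness, draw $\theta^1,\theta^2,\dots$ independently from the conditional law of $\theta$ given $F$. Then, for some deterministic $0\le j<k$, the variable $a=(m,[\theta^1],\dots,[\theta^j])$ satisfies*
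$$\big\|\mathbb E[\Psi\mid a,\theta]-\mathbb E[\Psi\mid a]\big\|_{\rm av}^2\lesssim1/k .$$

*Proof.* The matrices $B_j=\mathbb E[\Psi\mid m,[\theta^1],\dots,[\theta^j]]$ form a martingale. Hence
$$\sum_j\|B_{j+1}-B_j\|_{\rm av}^2\le\|\Psi\|_{\rm av}^2\le1,$$
and we may choose $j<k$ whose term is at most $1/k$. Given $F$, the vectors $\theta,\theta^1,\theta^2,\dots$ are i.i.d. Replacing $\theta^{j+1}$ by $\theta$ gives
$$\big\|\mathbb E[\Psi\mid a,[\theta]]-\mathbb E[\Psi\mid a]\big\|_{\rm av}^2\le1/k.\tag{7}$$

It remains to replace $[\theta]$ by $\theta$. Let $\theta'$ be a fresh uniform point in the cube of $\theta$. If $\theta$ lies outside the box, let $\theta'$ be a fixed point outside it. Thus $[\theta']=[\theta]$.

Let $\mathcal D$ consist of the first $t$ tasks and the auxiliary randomness used so far, apart from that of $\theta'$. Given $\mathcal D$, the density $f$ of $\theta$ is Gaussian with precision $J_t$. Let $\bar f$ be its average over cubes. Averaging one coordinate at a time gives
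$$\int_{[-N,N)^p}|f-\bar f|\le\frac1N\sum_{i=1}^p\int|\partial_if|\le\frac1N\sum_{i=1}^p\sqrt{(J_t)_{ii}}\le\frac{\|J_t\|^{1/2}}k .$$
The vector $\theta$ leaves the box with probability at most $p/N^2$. So the laws of $(\mathcal D,\theta)$ and $(\mathcal D,\theta')$ are within $O(1/k)$ in total variation.

Choose versions $B(a,\theta)=\mathbb E[\Psi\mid a,\theta]$ and $\bar B(a,[\theta])=\mathbb E[\Psi\mid a,[\theta]]$ that lie between $0$ and $I$ everywhere. Define
$$g(\mathcal D,x)=\tfrac1p\operatorname{Tr}\big[(\Psi-\bar B(a,[x]))\,B(a,x)\big]\in[-1,1].$$
Then $\mathbb Eg(\mathcal D,\theta)=\|B-\bar B\|_{\rm av}^2$. Also $\mathbb Eg(\mathcal D,\theta')=0$, because $\theta'$ is a function of $[\theta]$ and independent randomness. Hence $\|B-\bar B\|_{\rm av}^2\lesssim1/k$. Together with (7), this proves the lemma. ∎

### A.2 Proof of Theorem 1

Part (i) follows from Lemma 1.

For the second inequality of (ii), run Algorithm 1 with the matrices (1) and rounded iterates. This is an $(S+S_k)$-bit learner. By (6), rounding changes its loss by $O(1/k)$.

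For the first inequality, take any $S$-bit learner and put $\eta=k^{-1/2}$. We may fix its seed without increasing its loss. We may also replace its rescaled output by $\phi=\mathbb E[\bar L\theta\mid m_{T-1},X_T,y_T]$, so that $\|\phi\|_{\rm av}\lesssim1$.

**Step 1: enlarge the state.** Start with a constant $a_0$, with $\hat\theta_0=0$ and $C_0=I$. At task $t$, compute $\Psi_t$ and the rounded iterate $\hat\theta_t$ from $C_{t-1}$ and $\hat\theta_{t-1}$.

For $t<T$, apply Lemma 3 with $F=(a_{t-1},X_t,y_t)$, $m=(m_t,\hat\theta_t)$ and $\Psi=\Psi_t$. Call the resulting variable $a_t$, and set $C_t=\mathbb E[\Psi_t\mid a_t]$. Then $0\prec C_t\preceq I$, the state $a_t$ takes at most $2^{S+S_k}$ values, and
$$\Xi_t:=\mathbb E[\Psi_t\mid a_t,\theta]-C_t\quad\text{satisfies}\quad\|\Xi_t\|_{\rm av}\lesssim\eta.\tag{8}$$

Let $\mathcal G_t$ be generated by $a_t$, by $\theta$, and by the features, noise and auxiliary randomness of the tasks after $t$. All later states, later matrices $R_i$, and the outputs $\phi$ and $\hat\theta_T$ are $\mathcal G_t$-measurable. By independence of the tasks,
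$$\mathbb E[\Lambda_t-C_t\mid\mathcal G_t]=\mathbb E[\Lambda_t-C_t\mid a_t,\theta]=:\Delta_t.\tag{9}$$
Since $\Lambda_t-\Psi_t=R_t(\Lambda_{t-1}-C_{t-1})$, conditioning first on $\mathcal G_{t-1}$ gives
$$\Delta_0=0,\qquad\Delta_t=\Xi_t+\mathbb E[R_t\Delta_{t-1}\mid a_t,\theta].$$
By (4) and (8), $\|\Delta_t\|_{\rm av}\lesssim\eta$ for all $t<T$. In the same way, $\mathbb E[\Lambda_T-\Psi_T]=\mathbb E[R_T\Delta_{T-1}]$. Therefore
$$\tfrac1p\mathbb E\operatorname{Tr}(H\Lambda_T)=\ell+O(\eta),\qquad\text{where }\ \ell:=\tfrac1p\mathbb E\operatorname{Tr}(H\Psi_T).\tag{10}$$

**Step 2: the learner's loss is at least $G_0+\ell-O(\eta)$.** Put
$$V=\theta-\sum_{t=1}^T\xi_t=J_T(\theta-\mu_T).$$
Given all the data and auxiliary randomness, $V$ has mean $0$ and $V\theta^\top$ has mean $I$. With $\hat e=\theta-\hat\theta_T$, equation (6) becomes
$$\hat e=\Lambda_TV+\sum_{t=1}^TR_{T:t}(\Lambda_{t-1}-C_{t-1})\xi_t+r.\tag{11}$$

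Let $f$ be any function of $(a_{T-1},X_T,y_T)$ with $\|f\|_{\rm av}\lesssim1$. We pair each term of (11) with $H\theta-f$. All terms are square integrable by (4).

Both $f$ and $\Lambda_T$ are determined by the data and auxiliary randomness. So the first term contributes
$$\mathbb E\langle H\theta-f,\Lambda_TV\rangle=\mathbb E\operatorname{Tr}(H\Lambda_T).$$

In the $t$-th summand, the factors $H\theta-f$, $R_{T:t}$ and $\xi_t$ are $\mathcal G_{t-1}$-measurable. By (9), we may replace $\Lambda_{t-1}-C_{t-1}$ by $\Delta_{t-1}$ inside the expectation. The matrix $\Delta_{t-1}$ is independent of $\zeta_t,X_t,\dots,X_T$, so
$$\|R_{T:t}\Delta_{t-1}\xi_t\|_{\rm av}^2\le\mathbb E\Big[\|K_t\|\prod_{i\ge t}\rho_i^2\Big]\,\|\Delta_{t-1}\|_{\rm av}^2\lesssim\eta^2 .$$
Cauchy–Schwarz, the bound on $r$, and (10) now give
$$\tfrac1p\mathbb E\langle H\theta-f,\hat e\rangle=\ell+O(\eta).$$

Taking $f=H\hat\theta_T$ gives $\|\bar L\hat e\|_{\rm av}^2=\ell+O(\eta)$. Taking $f=\bar L^\top\phi$ gives $\frac1p\mathbb E\langle\bar L\theta-\phi,\bar L\hat e\rangle=\ell+O(\eta)$. Since $\|x\|^2\ge2\langle x,y\rangle-\|y\|^2$, we conclude that
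$$\|\bar L\theta-\phi\|_{\rm av}^2\ge\ell-O(\eta).\tag{12}$$

**Step 3: remove the labels.** Draw a seed consisting of independent copies $\tilde\theta$ and $\tilde\zeta_t$ of the teacher and noise, together with the auxiliary randomness of Step 1. Run the procedure of Step 1 on the real features and the simulated labels $A_t\tilde\theta+\tilde\zeta_t$. Call its states $u_t$.

Read $C_t$ from $u_t$ by the same function that gave $C_t$ from $a_t$. Use these matrices in Algorithm 1, with the real labels.

The features, the states $u_t$ and the vector $\tilde\theta$ have the same joint law as the features, the states $a_t$ and $\theta$. So $\ell$ is unchanged, and (8) holds with $(u_t,\tilde\theta)$ in place of $(a_t,\theta)$.

The matrices now ignore the real labels, so (5) applies. Put $\Delta'_t=\mathbb E[\Omega_t-C_t\mid u_t,\tilde\theta]$. Conditioning as in (9) gives
$$\Delta_0'=0,\qquad\Delta'_t=\Xi_t+\mathbb E[R_t\Delta'_{t-1}R_t^\top\mid u_t,\tilde\theta].$$
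By (4), $\|\Delta'_t\|_{\rm av}\lesssim\eta$. Likewise $\mathbb E[\Omega_T-\Psi_T]=\mathbb E[R_T\Delta'_{T-1}R_T^\top]$. The loss of this scheme is therefore
$$G_0+\tfrac1p\mathbb E\operatorname{Tr}(H\Omega_T)=G_0+\ell+O(\eta).$$

Fix a value of the seed for which the loss is at most this average. Then $u_t$ is a deterministic function of $(u_{t-1},X_t)$, so it is an $(S+S_k)$-bit summary. Hence $\mathrm{REG}(S+S_k)\le G_0+\ell+O(\eta)$. Combining this with (12) and taking the infimum over learners completes the proof. ∎

## B Proofs for Section 5: the memory–loss tradeoff

### B.1 Auxiliary lemmas

**Lemma 4 (Curvature).** *Let $K=A^\top A$, let $0\prec C,C'\preceq I$, and put $\Delta=C'-C$. Define $\Psi,R$ from $(C,K)$ and $\Psi',R'$ from $(C',K)$ as in Appendix A.1. Then*
$$\Psi'-\Psi=R'\Delta R^\top=R\Delta R^\top-Q,$$
*where $Q=R\Delta P\Delta R^\top\succeq0$ and $P=A^\top(I+AC'A^\top)^{-1}A$. Moreover,*
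$$\frac{\operatorname{Tr}(\Delta K\Delta)}{(1+\|K\|)^3}\le\operatorname{Tr}Q\le\|R\|^2\|K\|\,\|\Delta\|_F^2 .$$

*Proof.* First, $\Psi'-\Psi=\Psi'(C^{-1}-C'^{-1})\Psi=R'\Delta R^\top$. Next, $R=(I+CK)^{-1}$, so $R-R'=R\Delta KR'=R\Delta P$. The bounds follow from $K/(1+\|K\|)\preceq P\preceq K$ and $\|R^{-1}\|\le1+\|K\|$. ∎

**Lemma 5 (Quantizing a Gram matrix).** *Let $Z\in\mathbb R^{n'\times d}$ be standard Gaussian, with $d\ge2$. Put $r=\min(n',d)$ and*
$$D=\sum_{i\le r}(d-i),\qquad\ln\nu=\frac1D\sum_{i\le r}(d-i)\,\mathbb E\ln\chi^2_{n'-i+1}.$$
*Every symmetric random matrix $\hat W$ taking at most $2^S$ values satisfies*
$$\mathbb E\|Z^\top Z-\hat W\|_F^2\ge2D\nu\,4^{-S/D}.$$
*If $n'/d$ is bounded away from zero, so is $\nu/d$. If $n'>d$, then $\nu\ge n'-d$.*

*Proof.* Gram–Schmidt gives the Bartlett decomposition $Z^\top Z=B^\top B$. Here $B\in\mathbb R^{r\times d}$ is upper triangular with independent entries, $B_{ii}^2\sim\chi^2_{n'-i+1}$, and $B_{ij}\sim\mathcal N(0,1)$ for $i<j$.

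Let $Y\in\mathbb R^D$ collect the entries $(Z^\top Z)_{ij}=B_{ii}B_{ij}+\sum_{l<i}B_{li}B_{lj}$ with $i\le r$ and $i<j$. Condition on the diagonal of $B$ and reveal its rows in order. This shows that the differential entropy satisfies $h(Y)\ge\frac D2\ln(2\pi e\nu)$.

Conditioning on $\hat W$ lowers the entropy by at most $S\ln2$. Gaussians maximize entropy for a given second moment, so the mean squared error on $Y$ is at least $D\nu4^{-S/D}$. Each entry of $Y$ occurs twice in the matrix, which proves the first claim.

For the second claim, use $\mathbb E\ln\chi_m^2\ge\ln m-2$ and $\sum_{m\le d}\ln(d/m)\le d$. They give $\ln(\nu/d)\ge-2-d^2/D$. For the third, Jensen's inequality gives $\mathbb E\ln\chi^2_m\ge-\ln\mathbb E[1/\chi_m^2]=\ln(m-2)$. ∎

### B.2 Proof of Theorem 2: small budgets

Let $\bar C_t,\bar\Psi_t,\bar R_t$ be the matrices of (1) for a constant summary, so that $\bar C_t=\mathbb E\bar\Psi_t$. For any $S$-bit summary,
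$$\Delta_t:=C_t-\bar C_t=\mathbb E[\Psi_t-\bar\Psi_t\mid u_t]+\mathbb E[\bar\Psi_t-\bar C_t\mid u_t].$$
By Lemma 4 and (4), the first term has $\|\cdot\|_{\rm av}\lesssim\|\Delta_{t-1}\|_{\rm av}$.

For the second term, write $X_t=Z\Sigma_t^{1/2}$ with $Z$ standard Gaussian. Then
$$\bar\Psi_t=\bar C_{t-1}^{1/2}(I+B^\top B)^{-1}\bar C_{t-1}^{1/2},\qquad B=A_t\bar C_{t-1}^{1/2}.$$
The map $B\mapsto(I+B^\top B)^{-1}$ is $1$-Lipschitz in Frobenius norm, because $\|B(I+B^\top B)^{-1}\|\le\frac12$. So $\bar\Psi_t$ is a $\tau$-Lipschitz function of $Z$, with $\tau^2\lesssim1/p$.

Gaussian concentration states that a centered $\tau$-Lipschitz function $f$ satisfies $\mathbb Ee^{\lambda f(Z)}\le e^{\lambda^2\tau^2/2}$. By Jensen's inequality, every event $\mathcal A$ then satisfies
$$\mathbb E[f\mid\mathcal A]^2\le2\tau^2\ln(1/\mathbb P(\mathcal A)).$$
Apply this to $f=\langle Y,\bar\Psi_t-\bar C_t\rangle$, maximize over $\|Y\|_F=1$, and average over the values of $u_t$. The second term thus has $\|\cdot\|_{\rm av}^2\le2\tau^2S\ln2/p$. By induction, $\|\Delta_t\|_{\rm av}^2\lesssim S/p^2$.

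Now let $Y_t=\mathbb E[\bar\Psi_t-\Psi_t]=-\mathbb E\Delta_t$, with $Y_0=0$. Lemma 4 and the independence of $X_t$ from $\Delta_{t-1}$ give
$$Y_t=\mathbb E[\bar R_tY_{t-1}\bar R_t^\top]+\mathbb EQ_t.$$
Hence $Y_t\succeq0$ and $\operatorname{Tr}Y_t\lesssim\operatorname{Tr}Y_{t-1}+p\|\Delta_{t-1}\|_{\rm av}^2$. It follows that $\frac1p\operatorname{Tr}(HY_T)\lesssim S/p^2$, which is the claimed bound by (2).

Finally, take a single teacher. An orthogonal matrix that commutes with every $\Sigma_t$ preserves the law of the features, so it commutes with every $\bar C_t$. Sign flips give the diagonal case, and arbitrary orthogonal matrices give the isotropic case. ∎

### B.3 Proof of Theorem 3: memory–loss tradeoff

Let $k\to\infty$ slowly enough that $S_k\le S$ and $S_k=o(d^2)$. Theorem 1 gives
$$\mathrm{REG}(S+S_k)-o(1)\le\mathrm{OPT}(S)\le\mathrm{REG}(S-S_k)+o(1).$$
It therefore suffices to prove the claims for $\mathrm{REG}(S)$ whenever $S/d^2\to\delta$.

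Put $\sigma=v_x/v_z$, so that $K_t=\sigma Z_t^\top Z_t/d$ with $Z_t$ standard Gaussian. In (a) and (b), constants depend on $T$, $\alpha$ and $\sigma$. For a suitable constant $b$, the event $\mathcal E=\{\max_t\|K_t\|\le b\}$ fails with exponentially small probability. All moments of $\|K_t\|$ are bounded.

By rotation invariance, $\mathbb E[K_T/(1+\|K_T\|)^3]$ is a multiple of $I$, and this multiple is bounded away from zero. Lemma 4 with $K=K_T$ therefore gives
$$\tfrac1d\mathbb E\operatorname{Tr}Q\gtrsim\|C'-C\|_{\rm av}^2\quad\text{whenever $(C,C')$ is independent of $X_T$.}\tag{13}$$

**Part (a).** The upper bound follows from Theorem 2 and $G^{\rm ridge}\le1$.

For the lower bound, keep a constant summary through task $T-2$. After task $T-1$, store the signs of $\min\{\lfloor S\rfloor,\binom d2\}$ fixed entries above the diagonal of $\Psi=\Psi_{T-1}$.

Apply Lemma 4 with $C=\mathbb E\Psi$, which is a multiple of $I$, and $C'=C_{T-1}$. The linear term has mean zero. By (13), the gain over $G^{\rm ridge}$ is $\gtrsim\|C'-C\|_{\rm av}^2$. For each stored entry,
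$$\mathbb E(C'_{ij})^2\ge\big(\mathbb E[C'_{ij}\operatorname{sign}\Psi_{ij}]\big)^2=(\mathbb E|\Psi_{12}|)^2 .$$

The vector $x=(\Psi_{12},\dots,\Psi_{1d})$ is spherically symmetric and has norm at most $1$. So $\mathbb E|\Psi_{12}|\gtrsim\mathbb E\|x\|^2/\sqrt d$. Rotation invariance also gives
$$\mathbb E\|x\|^2=\frac d{d+2}\,\mathbb E\Big[\tfrac1d\operatorname{Tr}\Psi^2-\big(\tfrac1d\operatorname{Tr}\Psi\big)^2\Big].$$
This has a positive limit, since the Marchenko–Pastur law is not a point mass. Summing over the stored entries gives $\|C'-C\|_{\rm av}^2\gtrsim\min(\delta,1)-o(1)$.

**Part (b), lower bound.** Take any summary with the matrices (1). Put $\Gamma=J_{T-1}^{-1}$ and $\bar\Gamma=\mathbb E[\Gamma\mid u_{T-1}]$. Since $\Gamma$ is the posterior covariance, $\Omega_{T-1}\succeq\Gamma$. Lemma 1 then gives $C_{T-1}\succeq\bar\Gamma$. The loss is therefore at least $\frac1d\mathbb E\operatorname{Tr}(\bar\Gamma^{-1}+K_T)^{-1}$, whereas
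$$G^{\rm joint}=\tfrac1d\mathbb E\operatorname{Tr}(\Gamma^{-1}+K_T)^{-1}.$$
Apply Lemma 4 with $C=\bar\Gamma$ and $C'=\Gamma$. The linear term has mean zero given $(u_{T-1},X_T)$. By (13), the gap to $G^{\rm joint}$ is $\gtrsim\|\Gamma-\bar\Gamma\|_{\rm av}^2$.

Let $\hat\Gamma$ be the Frobenius projection of $\bar\Gamma$ onto the convex set $\{B\succeq I/(1+Tb)\}$. On $\mathcal E$, this set contains $\Gamma$, so
$$\|J_{T-1}-\hat\Gamma^{-1}\|_F\le(1+Tb)^2\|\Gamma-\bar\Gamma\|_F .$$
Hence $\|J_{T-1}-\hat\Gamma^{-1}\|_{\rm av}^2\lesssim\|\Gamma-\bar\Gamma\|_{\rm av}^2+o(1)$.

Now $J_{T-1}=I+\sigma Z^\top Z/d$, where $Z$ has $n'=(T-1)n$ rows, and $\hat\Gamma$ takes at most $2^S$ values. In Lemma 5 we have $D/d^2\to\varrho$. That lemma gives $\|J_{T-1}-\hat\Gamma^{-1}\|_{\rm av}^2\gtrsim4^{-S/D}$, as required.

**Part (b), upper bound.** Keep $r$ and $D$ from this application of Lemma 5, and put $\epsilon=3\cdot2^{-S/(D+d)}$. If $\epsilon>1$, the bound is trivial because the gap is at most $1$. Assume $\epsilon\le1$.

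For $t<T$, let $\mathcal W_t$ be the set of positive semidefinite matrices of rank at most $tn$ and norm at most $tb$. Each equals $B^\top B$ for an upper triangular $B\in\mathbb R^{r\times d}$ with $\|B\|^2\le Tb$. These factors have at most $D+d$ free entries.

By comparing volumes, a maximal $\epsilon\sqrt{Tbd}$-separated set of factors has at most $(3/\epsilon)^{D+d}=2^S$ elements. It yields a net inside $\mathcal W_t$ of Frobenius radius $O(\epsilon\sqrt d)$.

Let $\hat W_0=0$, and let the summary $\hat W_t$ be the net point nearest to $\hat W_{t-1}+K_t$. On $\mathcal E$ this sum lies in $\mathcal W_t$, so
$$\|I+\hat W_t-J_t\|_F\lesssim\epsilon\sqrt d .$$
Run Algorithm 1 with $C_t=(I+\hat W_t)^{-1}$. Subtracting the normal equations of $\theta_t$ and $\mu_t$ gives
$$\theta_t-\mu_t=R_t(\theta_{t-1}-\mu_{t-1})+\Psi_t\,(I+\hat W_{t-1}-J_{t-1})(\mu_{t-1}-\mu_t).$$
Given the features, $\mu_t-\mu_{t-1}$ is centered with covariance $J_{t-1}^{-1}-J_t^{-1}\preceq I$. So on $\mathcal E$, the conditional mean of $\|\theta_T-\mu_T\|^2$ is $O(\epsilon^2d)$. The complement of $\mathcal E$ contributes $o(d)$, by the fourth moment bound in Lemma 2.

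Since $\mu_T$ is the posterior mean, the gap to $G^{\rm joint}$ equals $\|\theta_T-\mu_T\|_{\rm av}^2$. This is $O(4^{-\delta/\varrho})+o(1)$.

**Part (c).** Put $\kappa=\alpha\sigma$ and $q=1/(1+\kappa)$. Constants in $O(\cdot)$ now depend only on $\kappa$. For $T=2$, the matrices (1) have $C_1=\bar\Gamma$. So the gap of any summary is exactly $\frac1d\mathbb E\operatorname{Tr}Q$, with $C=\bar\Gamma$ and $C'=\Gamma$.

Outside an exponentially unlikely event, $\|K_t-\kappa I\|=O(\alpha^{-1/2})$. On that same set, in operator norm,
$$\Gamma=qI-q^2(K_1-\kappa I)+O(1/\alpha).$$
Apply Markov's inequality to the conditional probability of the unlikely event given $u_1$. It shows that $\|\bar\Gamma-qI\|=O(\alpha^{-1/2})$ with probability $1-o(1)$, uniformly over summaries.

The matrices $R$ and $P$ of Lemma 4 are then within $O(\alpha^{-1/2})$ of fixed positive multiples of $I$. The exceptional events contribute $o(1)$. Moreover, $\|K_1-\kappa I\|_F^2/d\to\kappa^2/\alpha$ in $L^1$. Hence, for some $c_\kappa>0$, the gap is
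$$c_\kappa\,\big\|K_1-\mathbb E[K_1\mid u_1]\big\|_{\rm av}^2+O(\alpha^{-3/2})+o(1).\tag{14}$$

For the constant summary, the squared norm in (14) tends to $\kappa^2/\alpha$. For any $S$-bit summary, Lemma 5 with $D=\binom d2$ and $\nu\ge n-d$ bounds it below by
$$\frac{\kappa^2}\alpha\Big(1-\frac1\alpha\Big)16^{-\delta}-o(1).$$

Conversely, Rogers (1963) shows that a ball of radius $\lambda>1$ in $\mathbb R^m$, for $m\ge9$, is covered by $O(m^{5/2}\lambda^m)$ unit balls. Apply this in the space of symmetric matrices, where $m=D+d$. We cover a ball around $\kappa I$ of radius $(1+o(1))\kappa\sqrt{d/\alpha}$ that contains $K_1$ with probability $1-o(1)$. Storing the index of the nearest center gives an $S$-bit summary for which the squared norm is at most $\frac{\kappa^2}\alpha16^{-\delta}+o(1)$.

Substituting these three estimates into (14) proves (c). ∎
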